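# Harvesting as concave growth: a short proof that $(S-s)$ policies are optimal against nature

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Ermon, Conrad, Gomes and Selman on worst-case optimal harvesting of a renewable resource with a set-up cost. The proof treats the optimal harvest and the growth of the stock as the same operation: composition with a nondecreasing concave map. One elementary lemma then handles both, and no case analysis is needed to show that the value function is $K$-concave.

All conclusions of the theorem are recovered, and its condition on the harvesting cost may hold with equality. An example shows that this condition cannot be relaxed further.

## 1 Introduction

When every harvest of a renewable resource carries a fixed cost, it is natural to let the stock build up and then take a large amount at once. An *$(S-s)$ policy* does this by waiting until the stock exceeds a threshold $s$ and then reducing it to a level $S$. Ermon, Conrad, Gomes and Selman ([2], Theorem 1) showed that such a policy, with time-dependent levels, is optimal when growth is concave and is perturbed by an adversary.

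The method originates in inventory control, where Scarf ([6]) introduced $K$-convexity and propagated it by induction on the horizon. Reed ([5]) brought it to harvesting with an expected-value objective, and a risk-sensitive model is studied in [3]. The usual argument starts from a list of closure properties and a description of the shape of a $K$-convex function (see [1] for a recent instance). It then checks that optimization preserves the defining inequality, according to where the points involved lie relative to the threshold. The proof in [2], the only one we know for the worst-case theorem, follows this plan. It uses a five-part lemma whose proof is deferred to another document.

In this paper we keep the induction but shorten its step. Up to an explicit revenue term, optimizing the harvest replaces a function $P(x)$ by $P(\min\{x,s\})$. The map $x\mapsto\min\{x,s\}$ is nondecreasing and concave, just like a reproduction function. The composition rule in [2] does not apply to it, because that rule requires a nondecreasing outer function and $P$ need not be one. However, the rule remains true if the outer function *never falls by more than $K$*. Below the threshold $P$ has exactly this property, since a larger fall would make a harvest worthwhile.

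Several ingredients are borrowed. Our lemma extends the composition rule in Lemma 1 of [2]. Bounded falls correspond to the non-$K$-decreasing functions of Porteus ([4]). Writing a value function through an argument truncated at the threshold is familiar in inventory theory ([7]). Our contribution is to combine these so that the lemma needed for growth also settles the harvest.¹

¹ The attributions to [4], [5] and [7] are from memory. No result of any cited work is used in the proof.

## 2 MDP Formulation

We use the model of [2]. The stock lies in $[0,m]$, where $m>0$. In period $i$ the manager observes the stock $x_i$ and removes an amount $h_i\in[0,x_i]$. Nature then picks $w_i$ from a nonempty set $W$, and

$$x_{i+1}=f(x_i-h_i,w_i).$$

Each reproduction function $f(\cdot,w)$ maps $[0,m]$ continuously into itself.² A *policy* $\pi=\{\mu_1,\dots,\mu_N\}$ prescribes the harvests $h_i=\mu_i(x_i)$.

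² Continuity is used tacitly in [2]. For nondecreasing concave functions it is automatic except at $0$, and there the theorem requires it. In the notation below, if $g=0$, $pm>K$, $f(0,w)=0$ and $f(z,w)=m$ for $z>0$, then $P_2$ is discontinuous.

### 2.1 Resource Economics

Let $p$ be the unit price, $g$ the integrable marginal harvesting cost, $K$ the set-up cost and $\alpha\in(0,1)$ the discount factor. Put

$$R(x)=px-\int_0^x g(y)\,dy,\qquad \tau=\int_0^m\bigl(g(y)-g(m)\bigr)\,dy .$$

Starting from $x_1=x$, a policy guarantees the utility

$$C_N^\pi(x)=\inf_{w_1,\dots,w_N\in W}\ \sum_{i=1}^N\alpha^i\bigl(R(x_i)-R(x_i-h_i)-K\mathbf 1_{h_i>0}\bigr).$$

It is *optimal* if it maximizes this quantity for every $x$.

## 3 Main Results

### 3.1 Minimax Dynamic Programming

Let $n$ count the remaining periods and let $z$ denote the stock left after a harvest. Starting from $C_0=0$, define

$$U_n(z)=\inf_{w\in W}C_{n-1}(f(z,w)),\qquad P_n=U_n-R, \tag{1}$$

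$$C_n(x)=\alpha\Bigl(R(x)+\sup_{0\le z\le x}\bigl[P_n(z)-K\mathbf 1_{z<x}\bigr]\Bigr). \tag{2}$$

This is recursion (4) of [2]. Splitting off the first term of the sum that defines $C_n^\pi$ shows, by induction, that $C_n^\pi\le C_n$ for every policy, with equality if the policy always selects a maximizer in (2). We will exhibit such maximizers. They therefore form an optimal policy, and $C_n$ is the optimal value function.

Equation (5) of [2] prints $P_n$ as $\alpha U_n-R$, although the function that matches the recursion is $U_n-R$. Our statement covers both.

### 3.2 Preliminaries on K-concavity

**Definition 1.** *Let $k\ge0$. A function $\beta$ on an interval is $k$-concave if, for all $x<y<z$ in that interval,*

$$\beta(x)-\beta(y)+\frac{y-x}{z-y}\bigl(\beta(z)-\beta(y)\bigr)\le k. \tag{3}$$

The case $k=0$ is ordinary concavity. The left side is linear in $\beta$, so the constants add when functions are added, and scale when a function is multiplied by a positive number.

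**Lemma 1.** *Let $\psi$ be $K$-concave on an interval $J$, and suppose that*

$$\psi(a)-\psi(b)\le K\quad\text{for all } a\le b \text{ in } J. \tag{4}$$

*If $\varphi:[0,m]\to J$ is nondecreasing and concave, then $\psi\circ\varphi$ is $K$-concave.*

*Proof.* Let $x<y<z$ have images $a\le b\le c$ under $\varphi$, and put $t=(y-x)/(z-y)$. We must show that

$$\psi(a)-\psi(b)+t\bigl(\psi(c)-\psi(b)\bigr)\le K.$$

If $\psi(c)\le\psi(b)$, this follows from (4). Otherwise $b<c$, and concavity of $\varphi$ gives $0<t\le(b-a)/(c-b)$. The claim then follows from (3) for $\psi$ at $a<b<c$. $\square$

### 3.3 On the Optimality of $(S-s)$ policies

The assumption on the cost is

$$\alpha(K+\tau)\le K. \tag{5}$$

Condition (8) of [2] is the strict form of this inequality.

**Theorem 1.** *Let $K>0$ and $N\ge1$. Suppose that every $f(\cdot,w)$ is nondecreasing and concave, that $g$ is nonincreasing, and that (5) holds. Then, for $n=1,\dots,N$:*

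- *$P_n$ and $\alpha U_n-R$ are continuous and $K$-concave.*
- *There are levels $0\le S_n\le s_n\le m$ such that the supremum in (2) is attained at $z=x$ when $x\le s_n$, and at $z=S_n$ when $x>s_n$.*
- *$C_n$ is continuous, nondecreasing and $K$-concave.*

*In particular, a nonstationary $(S-s)$ policy is optimal.*

*Proof.* We begin with two facts about the data.

First, $R$ is continuous and convex, since $g$ is nonincreasing. It is also $\tau$-concave. Indeed, $R(x)-(p-g(m))x$ is nonincreasing from $0$ to $-\tau$, so it satisfies (3) with $k=\tau$, and linear terms do not affect (3).

Second, $F=\inf_w f(\cdot,w)$ is nondecreasing and concave, hence continuous on $(0,m)$. It is continuous at $m$ because $(z/m)F(m)\le F(z)\le F(m)$, and at $0$ because $F(0)\le F(0+)\le f(0,w)$ for every $w$.

Now assume that $C_{n-1}$ is continuous, nondecreasing and $K$-concave, as $C_0$ is.

*Growth.* By continuity and monotonicity of $C_{n-1}$,

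$$U_n=C_{n-1}\circ F. \tag{6}$$

Thus $U_n$ is continuous and nondecreasing, and it is $K$-concave by Lemma 1. Since $-R$ is continuous and concave, the first assertion follows.

*Harvest.* The function $D(x)=\max_{0\le z\le x}P_n(z)-P_n(x)$ is continuous and vanishes at $0$. Let $s=s_n$ be the first point where $D$ equals $K$, or $m$ if there is none. Let $S=S_n$ maximize $P_n$ on $[0,s]$.

On $[0,s]$ we have $D\le K$. This says both that $P_n$ satisfies (4) on $[0,s]$ and that $z=x$ is optimal in (2) for $x\le s$.

If $s<m$, then $P_n(S)-P_n(s)=K$. For $x>s$, inequality (3) at $S<s<x$ therefore gives

$$P_n(x)\le P_n(s)=P_n(S)-K.$$

Hence $S$ maximizes $P_n$ on all of $[0,m]$, and $z=S$ is optimal for $x>s$. This proves the second assertion, together with the formula

$$C_n(x)=\alpha\bigl(R(x)+P_n(\min\{x,s\})\bigr). \tag{7}$$

*Value.* By (7), $C_n$ is continuous. Lemma 1, with $J=[0,s]$ and $\varphi(x)=\min\{x,s\}$, shows that $P_n(\min\{x,s\})$ is $K$-concave. So $C_n$ is $\alpha(\tau+K)$-concave, and hence $K$-concave by (5).

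Finally, $C_n=\alpha U_n$ is nondecreasing on $[0,s]$. If $s<m$, then

$$R(s)-R(S)=K+U_n(s)-U_n(S)>0,$$

so the convex function $R$ increases on $[s,m]$. By (7), so does $C_n$. This completes the induction. $\square$

## 4 Case Study: a Two-Level Harvesting Cost

The bound (5) is the best possible. Given $K>0$ and $\tau\ge0$, take $m=2$ and $p=K+\tau$, and let $g=\tau$ on $[0,1)$ and $g=0$ on $[1,2]$. This agrees with the definition of $\tau$ in Section 2.1. The revenue $R$ has slope $K$ on $[0,1]$ and slope $K+\tau$ on $[1,2]$. For any reproduction function,

$$C_1(x)=\alpha\max\{0,R(x)-K\}=\alpha(K+\tau)\max\{0,x-1\}.$$

At the points $0,1,2$, the left side of (3) for $C_1$ equals $\alpha(K+\tau)$. So whenever (5) fails, there is a model with the same $\alpha$, $K$ and $\tau$ whose value function is not $K$-concave. This concerns the third assertion of Theorem 1 only, and an $(S-s)$ policy may still be optimal without (5).

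## 5 Conclusions

We have derived the worst-case optimality of $(S-s)$ policies by applying one lemma to the two identities (6) and (7). Compared with [2], this removes three pieces of work:

- No closure rule for minima is needed, since by (6) nature can do no better than minimize growth.
- No separate lemma on the shape of $K$-concave functions is needed. Behavior below the threshold follows from its definition, and behavior above it from one instance of (3).
- No cases are needed to verify (3) for $C_n$. Lemma 1 covers all positions of the three points at once. This includes $x<y\le s<z$, where the first case in [2] needs a further argument because the formula used there for $C_n$ does not extend beyond $s$.
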